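# THE EXACT RELAXATION RANGE OF SINKHORN'S BREGMAN PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating Euclidean projections tolerate every relaxation parameter in $(0,2)$. We determine how much of this range survives for Kullback–Leibler projections onto prescribed row and column sums. The Sinkhorn algorithm with constant relaxation parameters $\lambda>0$ for the columns and $\rho>0$ for the rows converges for all positive data if and only if $\min\{\lambda,\rho\}\le1$ and $\max\{\lambda,\rho\}<2$. In particular, the usual overrelaxed Sinkhorn algorithm, with $\lambda=\rho$, is not globally convergent for any parameter greater than $1$. For all $\lambda,\rho\in(1,2)$, we construct an open set of problems, of a size depending on $\lambda$ and $\rho$, whose iterates are attracted to a cycle. When the row projection is exact, as in the CQ algorithm, convergence for $0<\lambda<2$ extends to consistent split feasibility problems with positive interval bounds on the marginals. For large $N\times N$ positive matrices with uniform marginals, the safe amount of overrelaxation lies between $1/(2\ln N)$ and $O((\ln\ln N/\ln N)^{1/3})$.

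**Keywords.** Bregman projection; Split feasibility problem; Sinkhorn algorithm; Overrelaxation; Global convergence.

## 1. Introduction

Given closed convex sets $C$ and $Q$ and a bounded linear operator $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $\hat x$ with
$$\hat x\in C\quad\text{and}\quad A\hat x\in Q.\tag{1.1}$$
Byrne's CQ algorithm [2], $x_{n+1}=P_C(x_n-\lambda A^*(I-P_Q)Ax_n)$, allows every stepsize $0<\lambda<2/\|A\|^2$. Hao and Zhao [3] studied its Bregman version
$$x_{n+1}=\Pi_C^f(\nabla f)^{-1}\big(\nabla f(x_n)-\lambda A^*(I-P_Q)Ax_n\big).\tag{1.2}$$
They showed that the factor $2$ persists when $f$ is $1$-strongly convex and $\nabla f$ is weakly sequentially continuous. Their best numerical results use the factor $1.95$ with the entropy $f(x)=\sum x_i\ln x_i$.

The entropy is not strongly convex on the orthant, so their theorem does not cover this choice. The theory of relative smoothness [4] avoids strong convexity, but it replaces $2$ by one plus a symmetry coefficient, and this coefficient is zero for the entropy. It is therefore natural to ask whether entropic projection methods may use the upper half of the Euclidean range at all.

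We study this question for marginal constraints, and we measure the residual in $Q$ by the entropy as well. Let $Ax$ and $Bx$ be the vectors of column sums and row sums of a matrix $x$, and let $C$ constrain $Bx$. In place of (1.2), we consider
$$x_{n+1}=\Pi_C^f(\nabla f)^{-1}\Big(\nabla f(x_n)-\lambda A^*\big(\nabla f(Ax_n)-\nabla f(\Pi^f_QAx_n)\big)\Big).\tag{1.3}$$
Here the analogue of Byrne's range is $0<\lambda<2$. Interval constraints lead to the matrix balancing problem of [5]. For $C=\{x\ge0:Bx=a\}$, $Q=\{b\}$ and $\lambda=1$, iteration (1.3) is the Sinkhorn algorithm [6], a basic tool of computational optimal transport [7]. See [8, 9] for its interpretation as mirror descent and for damped stepsizes.

Relaxing the projection onto $C$ too, we obtain
$$y_n(i,j)=x_n(i,j)\Big(\frac{b_j}{(Ax_n)_j}\Big)^{\lambda},\qquad x_{n+1}(i,j)=y_n(i,j)\Big(\frac{a_i}{(By_n)_i}\Big)^{\rho}.\tag{1.4}$$
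The case $\lambda=\rho\in(1,2)$ is the overrelaxed Sinkhorn algorithm. Thibault, Chizat, Dossal and Papadakis [10] established its local convergence and acceleration. They obtained global convergence by adding a safeguard that reduces the parameter during the run. Lehmann, von Renesse, Sambale and Uschmajew [11] proved global convergence for $\lambda=\rho<2/(1+\Lambda)$, where $\Lambda$ is the Birkhoff contraction ratio of $x_1$. This bound tends to $1$ as $\Lambda\to1$. Operator versions are treated in [12], and attracting cycles of a different, extrapolated scaling method are constructed in [13].

To our knowledge, it has remained open whether any fixed $\lambda=\rho>1$ is safe for all data. We answer this question by finding the whole region of safe parameters.

**Theorem 1.1.** *Let $\lambda,\rho>0$. Iteration (1.4) converges for every positive matrix $x_1$, of every size, and all positive probability vectors $a,b$ if and only if*
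$$\min\{\lambda,\rho\}\le1\quad\text{and}\quad\max\{\lambda,\rho\}<2.$$

Thus either projection may be overrelaxed by almost the full factor $2$, while an arbitrarily small overrelaxation of both can destroy convergence.

Section 2 collects the tools. Section 3 treats (1.3) with interval constraints, and Section 4 proves the convergence results for (1.4). Section 5 constructs the attracting cycles and completes the proof of Theorem 1.1. Section 6 gives bounds in terms of the dimension for uniform marginals.

## 2. Preliminaries

Operations on vectors and matrices are entrywise. We write $|x|$ for the sum of the entries of $x\ge0$, and $\operatorname{osc}z=\max z-\min z$. The Bregman distance of the entropy is
$$D(x,y)=\sum\big(x\ln(x/y)-x+y\big),\qquad x\ge0,\ y>0.$$
We use three standard facts: $D(x,y)\ge\|\sqrt x-\sqrt y\|^2$; $D(x,y_n)\to0$ whenever $y_n\to x$; and $D(Ax,Ay)\le D(x,y)$, which is the log-sum inequality. Moreover,
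$$D(x,y)-D(x,z)-D(z,y)=\langle\ln z-\ln y,\,x-z\rangle.\tag{2.1}$$
If $z>0$ is the Bregman projection of $y$ onto a closed convex set containing $x$, then the right side of (2.1) is nonnegative [14].

In (1.4), we always assume that $x_1>0$ and that $a,b$ are positive probability vectors.

**Lemma 2.1.** [6] *There is exactly one matrix $x^*$ with $Bx^*=a$ and $Ax^*=b$ that is obtained from $x_1$ by multiplying its rows and columns by positive numbers.*

Write $x_n(i,j)=\exp(c(i,j)+u_n(j)-v_n(i))$ with a fixed matrix $c$. Then (1.4) becomes
$$u_{n+1}(j)=(1-\lambda)u_n(j)+\lambda\Big(\ln b_j-\ln\sum_ie^{c(i,j)-v_n(i)}\Big),\tag{2.2}$$
$$v_{n+1}(i)=(1-\rho)v_n(i)+\rho\Big(\ln\sum_je^{c(i,j)+u_{n+1}(j)}-\ln a_i\Big).\tag{2.3}$$
These formulas also define a map on pairs $(u,v)$ in which each vector is taken modulo constants. Such a pair determines $x/|x|$.

**Lemma 2.2.** *Let $\lambda,\rho\in(0,2)$. The iterates of (1.4) stay in a compact set of positive matrices. If $x_n/|x_n|\to x^*$, then $x_n\to x^*$. If $x_n/|x_n|$ is asymptotic to a $T$-periodic sequence, then so is $x_n$.*

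*Proof.* By (2.2),
$$\operatorname{osc}u_{n+1}\le|1-\lambda|\operatorname{osc}u_n+\lambda(\operatorname{osc}\ln b+\operatorname{osc}c).$$
So $\operatorname{osc}u_n$ is bounded, and likewise $\operatorname{osc}v_n$. Hence $x_n/|x_n|$ stays in a compact set of positive matrices. The map $S:x_n\mapsto x_{n+1}$ is continuous and homogeneous of degree $(1-\lambda)(1-\rho)\in(-1,1)$. Therefore
$$\ln|x_{n+1}|=(1-\lambda)(1-\rho)\ln|x_n|+\ln\big|S(x_n/|x_n|)\big|.$$
All three assertions follow from this stable linear recursion and $|S(x^*)|=1$. □

## 3. The Entropic Bregman Projection Algorithm

This section uses the following conditions.

**Condition 3.1.** $C=\{x\ge0:a^-\le Bx\le a^+\}$ and $Q=\{q:b^-\le q\le b^+\}$, where all bounds are positive and finite.

**Condition 3.2.** The solution set $\Gamma$ of (1.1) is nonempty.

For these sets, $\Pi_Q^f$ clips each coordinate to its interval, and $\Pi_C^f$ rescales each row so that its sum is clipped to its interval. Thus (1.3) takes the following form.

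**Algorithm 3.1.** Choose $x_1>0$. For $n\ge1$, put $\mu_n=Ax_n$ and $q_n=\Pi_Q^f\mu_n$, and compute
$$y_n(i,j)=x_n(i,j)\big(q_n(j)/\mu_n(j)\big)^\lambda,\qquad x_{n+1}=\Pi_C^fy_n.$$

**Theorem 3.1.** *Under Conditions 3.1–3.2, Algorithm 3.1 converges to a point of $\Gamma$ for every $0<\lambda<2$. If $1<\lambda<2$, then also $\operatorname{dist}(Ax_n,Q)=o(n^{-1/2})$.*

*Proof.* After one step we may assume that $x_1\in C$. We omit the index $n$ and use a prime for $n+1$.

First, we estimate the distance to $p\in\Gamma$. By (2.1) and the two projection inequalities,
$$\begin{aligned}D(p,x)-D(p,x')-D(x',x)&\ge\langle\ln y-\ln x,\,p-x'\rangle\\&=\lambda\langle\ln q-\ln\mu,\,Ap-\mu'\rangle\\&\ge\lambda\langle\ln q-\ln\mu,\,q-\mu'\rangle\\&=\lambda\big(D(\mu',q)+D(q,\mu)-D(\mu',\mu)\big).\end{aligned}$$
Since $D(x',x)\ge D(\mu',\mu)$, we get
$$D(p,x')\le D(p,x)-\lambda D(q,\mu)+(\lambda-1)D(\mu',\mu).\tag{3.1}$$
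The last term is nonpositive if $\lambda\le1$.

Next, we show that this term is summable when $\alpha=\lambda-1\in(0,1)$. Put $s=(q/\mu)^\lambda$, $\nu=Bx$ and $d=By$. Each $\nu_i'$ lies between $\nu_i$ and $d_i$, so
$$\sum_i(\nu_i'-\nu_i)(d_i/\nu_i'-1)\ge0.$$
Together with the Cauchy–Schwarz inequality in each column, this gives
$$\sum_js_j\frac{\mu_j^2}{\mu_j'}\le\sum_{i,j}s_j\frac{x(i,j)^2}{x'(i,j)}=\sum_i\frac{\nu_id_i}{\nu_i'}\le|y|+|x|-|x'|.$$
With $\xi=\mu/\mu'$, this reads
$$|x'|-|x|\le-\sum_js_j\mu_j(\xi_j-1).\tag{3.2}$$

Consider the power divergence whose order equals the stepsize,
$$H(q,\mu)=\sum_j\big(q_j^\lambda\mu_j^{-\alpha}-\lambda q_j+\alpha\mu_j\big)\ge0.$$
Its $j$th term is convex in $q_j$ and is minimal at $q_j=\mu_j$. Hence $q'$ minimizes $H(\cdot,\mu')$ over $Q$. Using (3.2), we obtain
$$\begin{aligned}H(q',\mu')-H(q,\mu)&\le\sum_js_j\mu_j(\xi_j^\alpha-1)+\alpha(|x'|-|x|)\\&\le-\sum_js_j\mu_j\big(1+\alpha(\xi_j-1)-\xi_j^\alpha\big).\end{aligned}\tag{3.3}$$
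By concavity of $\xi\mapsto\xi^\alpha$, the sequence $H_n=H(q_n,\mu_n)$ is nonincreasing. Since $Q$ is a compact set of positive vectors, it follows that $\mu_n$ stays in such a set too. On this set, the last sum in (3.3) is at least a positive constant times $\|\mu'-\mu\|^2$, and $D(\mu',\mu)$ is at most a constant times $\|\mu'-\mu\|^2$. Thus $\sum_nD(\mu_{n+1},\mu_n)<\infty$.

Finally, for every $0<\lambda<2$, inequality (3.1) now shows that $D(p,x_n)$ converges for each $p\in\Gamma$ and that $\sum_nD(q_n,\mu_n)<\infty$. Since $C$ is compact, $\{x_n\}$ has a cluster point $\hat x$, and $\hat x\in\Gamma$. The convergent sequence $D(\hat x,x_n)$ tends to zero along a subsequence. Hence $x_n\to\hat x$.

If $\lambda>1$, then $H_n$, $D(q_n,\mu_n)$ and $\|q_n-\mu_n\|^2$ are comparable up to constant factors. So $H_n$ is nonincreasing and summable, which gives $nH_n\to0$. □

## 4. Relaxing Both Projections

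We return to (1.4). Put
$$\psi(r)=e^r-1-r,\qquad\varphi_\omega(r)=\psi(r)-\psi((1-\omega)r).$$
A direct calculation gives the identity on which the safeguard of [10] is based:
$$D(x^*,x_n)-D(x^*,y_n)=\sum_jb_j\,\varphi_\lambda\Big(\ln\frac{(Ax_n)_j}{b_j}\Big).\tag{4.1}$$
The row step satisfies the corresponding identity with $\varphi_\rho$. We call the arguments of $\varphi_\lambda$ and $\varphi_\rho$ the *residuals*. If they tend to zero, then $y_n-x_n\to0$, and Lemmas 2.1 and 2.2 give $x_n\to x^*$.

**Theorem 4.1.** *If $\lambda,\rho\in(0,2)$ and $\min\{\lambda,\rho\}\le1$, then the iterates of (1.4) converge to $x^*$.*

*Proof.* For $0<\omega\le1$, the function $\varphi_\omega$ is positive away from zero. So (4.1) settles the familiar case $\lambda,\rho\le1$. By transposing, and starting from $y_1$ if necessary, it remains to treat $\rho\le1<\lambda$.

Put $\alpha=\lambda-1$ and $\kappa=\alpha(1-\rho)\in[0,1)$. For $n\ge2$, write
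$$x=x_n,\quad\mu=Ax,\quad\nu=Bx,\quad d_n=By_n,\quad s=(b/\mu)^\lambda,\quad t=(a/d_n)^\rho.$$
We apply Jensen's inequality first in each column and then in each row:
$$\begin{aligned}|y_{n+1}|&=\sum_js_j^{1-\alpha}\mu_j\Big(\sum_i\frac{x(i,j)}{\mu_j}t_i\Big)^{-\alpha}\\&\le\sum_{i,j}x(i,j)s_j^{1-\alpha}t_i^{-\alpha}\le\sum_it_i^{-\alpha}\nu_i^\alpha d_n(i)^{1-\alpha}.\end{aligned}\tag{4.2}$$
Let $\Delta(x)\ge0$ be the difference between the two ends of (4.2). It is continuous in $x>0$ and vanishes only if both $s$ and $t$ are constant vectors.

Since $\nu=a^\rho d_{n-1}^{1-\rho}$, the right side of (4.2) equals
$$\sum_id_{n-1}(i)^\kappa d_n(i)^{1-\kappa}\le\kappa|y_{n-1}|+(1-\kappa)|y_n|.$$
Consequently,
$$|y_{n+1}|+\kappa|y_n|\le|y_n|+\kappa|y_{n-1}|-\Delta(x_n),$$
and $\Delta(x_n)\to0$. Each cluster point of $\{x_n\}$ is therefore a positive scaling of $x_1$ whose marginals are proportional to $a$ and $b$. Lemma 2.1 gives $x_n/|x_n|\to x^*$, and Lemma 2.2 finishes the proof. □

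When both parameters exceed $1$, a small range remains safe. It depends on the marginals, but not on $x_1$.

**Theorem 4.2.** *Suppose that all entries of $a$ and $b$ are at least $e^{-w}$, where $w>0$. Put $\theta=\min\{1/4,1/(2w)\}$. If $\lambda,\rho\in[1,1+\theta]$, then the iterates of (1.4) converge to $x^*$.*

*Proof.* List $x_1,y_1,x_2,y_2,\dots$ as $z_1,z_2,\dots$. Let $r_m$ be the residual vector used in passing from $z_m$ to $z_{m+1}$. Put $h_m=w+\max\{0,\ln|z_m|\}$ and $h=\limsup h_m$, which is finite by Lemma 2.2. Every entry of $r_m$ is at most $h_m$.

After step $m$, each corrected marginal is at least $e^{-\theta h_m}$ times its target. The next step multiplies every entry by at least $e^{-(1+\theta)h_{m+1}}$. Hence
$$\liminf_m\,\min r_m\ge-(1+2\theta)h\ge-\tfrac32h.$$
The number $|z_{m+1}|$ is a weighted mean of the entries of $e^{(1-\omega)r_m}$, where $\omega\in\{\lambda,\rho\}$. So $h\le w+\frac38h$, that is, $h\le\frac85w$. Eventually all residuals are at least $-\frac52w$.

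It remains to check that $\varphi_\omega>0$ on $[-\frac52w,\infty)\setminus\{0\}$. For $r>0$, we have $\psi(r)>r^2/2\ge\psi((1-\omega)r)$. For $0<s\le\frac52w$, we have
$$\theta^2(2+s)e^{\theta s}\le\tfrac7{16}e^{5/4}<2,$$
and therefore
$$\psi(-s)\ge\frac{s^2}{2+s}>\tfrac12\theta^2s^2e^{\theta s}\ge\psi((\omega-1)s).$$
By (4.1) and its row analogue, the residuals tend to zero. □

## 5. Attracting Cycles

In this section, $\lambda,\rho\in(1,2)$ are arbitrary. We first build a periodic solution of (2.2)–(2.3) with each log-sum-exp replaced by a maximum, which is the usual max-plus limit. We then show that the solution survives the error of this replacement. Put
$$\alpha=\lambda-1,\quad\beta=\rho-1,\quad\sigma=\alpha/\lambda,\quad\gamma=\min\{\rho,\beta^{-1/2}\},$$
$$\delta=1-1/\gamma\in(0,\tfrac12),\qquad g=\sigma\delta,\qquad T=\big\lceil2(2/\sigma)^{1/\delta}\big\rceil.$$

Set $R_1=0$ and $R_T=1$. Define the remaining terms backwards by
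$$R_k=P_k/\gamma\quad(2\le k<T),\qquad\text{where }P_k=\frac1{T-k}\sum_{t=k+1}^TR_t\quad(1\le k<T).$$
Then $P_{k-1}=\big(1-\frac{\delta}{T-k+1}\big)P_k$. It follows that
$$0=R_1<R_2<\dots<R_{T-1}=1-\delta<R_T=1,$$
and that the mean $\bar R$ of $R_1,\dots,R_T$ satisfies
$$\bar R\le P_1=\prod_{s=2}^{T-1}(1-\delta/s)\le(2/T)^\delta\le\sigma/2.\tag{5.1}$$
Since $R_k\le P_{k-1}=\gamma R_{k-1}$ for $k\ge3$, and $\beta\gamma^2\le1$, we also have
$$\beta R_k\le R_{k-1}\quad(3\le k\le T),\qquad\beta P_k\le R_{k-1}\quad(3\le k<T).\tag{5.2}$$

We now define $T$-periodic functions on $\mathbb Z$. Let $U(0)=0$ and $U(t)-U(t-1)=R_t-\bar R$ for $1\le t\le T$. Let $G_1=0$. For $2\le k\le T$, let $G_k(0)=0$ and $G_k(t)-G_k(t-1)=F_t-\bar R$, where
$$(F_1,\dots,F_T)=(R_{k-1},R_{k-2},\dots,R_1,\ R_k,\ \underbrace{P_k,\dots,P_k}_{T-k}).\tag{5.3}$$
The vector (5.3) and the constant vector $(\bar R,\dots,\bar R)$ are averages of permutations of $(R_1,\dots,R_T)$. So any $s$ of their entries sum to at least $R_1+\dots+R_s$. Hence
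$$G_k(d)+U(s)\le G_k(d+s)\qquad(d,s\in\mathbb Z,\ 1\le k\le T).\tag{5.4}$$
For $k\ge2$, equality holds when $d=0$ and $s\in\{k-1,k\}$.

Let $V_k$ be the unique $T$-periodic solution of
$$V_k(t)=\rho G_k(t)-\beta V_k(t-1),\tag{5.5}$$
and put
$$\hat U(t)=\frac{U(t)+\alpha U(t-1)}\lambda,\qquad w_k(t)=\max_d\big[G_k(d)+\hat U(t)-V_k(d+t-1)\big].$$
Up to a constant, $w_k(t)$ will measure, on a logarithmic scale, how much the rows of type $k$ contribute to a column in phase $t$. The next lemma says that each phase has a row type whose contribution peaks there.

**Lemma 5.1.** *For $1\le k,t\le T$, we have $w_k(t)\le w_k(k)$ and $|w_k(k)|\le2/(1-\beta)$. For $k<T$, we have $w_k(T)\le w_k(k)-g$.*

*Proof.* First, let $k=1$. Then $w_1=\hat U$, which is a convex sequence on $\{1,\dots,T\}$ because $R_t$ increases. Moreover, $\hat U(1)=-\bar R/\lambda$, and (5.1) gives
$$\hat U(1)-\hat U(T)=\sigma-\bar R\ge\sigma/2\ge g.$$
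The assertions for $k=1$ follow.

Next, fix $k\ge2$, extend $F$ periodically, and put $E_t=V_k(t)-V_k(t-1)+\bar R$. By (5.5), $E_t=\rho F_t-\beta E_{t-1}$. We claim that
$$E_{k-1}\le E_t\le E_k\quad\text{for all }t.\tag{5.6}$$
Let $E^0_t$, for $t\ge k-1$, solve the same recursion with $E^0_{k-1}=0$. Then
$$E_t=E_t^0+(-\beta)^{t-k+1}E_{k-1}.\tag{5.7}$$
The terms $F_k,\dots,F_{T+k-2}$ are $R_k,P_k,\dots,P_k,R_{k-1},\dots,R_2$. By (5.2), each is at least $\beta$ times its predecessor. Induction gives $0\le E_t^0\le\rho F_t$ for $k\le t\le T+k-2$.

In fact, $E_t^0\le\rho R_k$ throughout this range. For $t=k$ and for $t>T$, this follows from $F_t\le R_k$. For $k<t\le T$, it follows from
$$E_t^0-P_k=(-\beta)^{t-k}(\rho R_k-P_k)\quad\text{and}\quad P_k=\gamma R_k\le\rho R_k.$$
Since $F_{T+k-1}=0$, we have $E^0_{T+k-1}\le0$. Periodicity and (5.7) then give $E_{k-1}\le0$. For $k\le t\le T+k-2$, equation (5.7) now yields
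$$E_{k-1}\le E_t\le\rho R_k-\beta E_{k-1}=E_k,$$
which proves (5.6).

Finally, let $\ell(d,t)$ be the expression maximized in the definition of $w_k(t)$. By (5.5), it can be written in two ways:
$$\begin{aligned}\ell(d,t)&=\big[G_k(d)+U(t-1)-G_k(d+t-1)\big]+\tfrac1\lambda(R_t-\bar R)-\tfrac\beta\rho(E_{d+t-1}-\bar R)\\&=\big[G_k(d)+U(t)-G_k(d+t)\big]-\sigma(R_t-\bar R)+\tfrac1\rho(E_{d+t}-\bar R).\end{aligned}$$
By (5.4), both brackets are nonpositive, and both vanish at $(d,t)=(0,k)$. Using (5.6), we obtain
$$\ell(d,t)-\ell(0,k)\le\min\Big\{\frac{R_t-R_k}\lambda,\ \sigma(R_k-R_t)\Big\}\le0.$$
For $t=T>k$, the minimum is at most $-\sigma\delta=-g$. The bound on $w_k(k)=\ell(0,k)$ follows from the first expression for $\ell$ and $|E_t|\le\rho/(1-\beta)$. □

**Theorem 5.1.** *Let $\lambda,\rho\in(1,2)$. There is a nonempty open set of triples $(x_1,a,b)$, with $x_1$ a positive $T^2\times T$ matrix and $a,b$ positive probability vectors, on which the iterates of (1.4) approach a cycle of minimal period $T$. For every $n$, more than nine tenths of the sum of each row of $x_n$ lies in column $n$ modulo $T$.*

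*Proof.* First, we define a reference orbit. Put $\eta_k=-w_k(k)$ for $k<T$ and $\eta_T=-w_T(T)-g$. Let $\iota$ be the indicator function of $T\mathbb Z$. Lemma 5.1 gives
$$\max_k\big(\eta_k+w_k(t)\big)=-g\,\iota(t).\tag{5.8}$$
Let $\chi$ be the $T$-periodic function with $\chi(t)=\lambda(-\alpha)^t/(1-(-\alpha)^T)$ for $0\le t<T$. Then $\chi(0)\ge1$, and
$$\chi(t)+\alpha\chi(t-1)=\lambda\iota(t),\qquad\chi(t)\le\chi(0)-(1-\alpha)\ \text{ for }t\notin T\mathbb Z.\tag{5.9}$$

Index the columns by $j\in\mathbb Z/T\mathbb Z$ and the rows by $i=(k,l)$, with $1\le k\le T$ and $l\in\mathbb Z/T\mathbb Z$. For a number $L>0$ chosen below, define
$$\bar c(i,j)=L\big(G_k(j-l)+\eta_k\big),\qquad\bar a_i=e^{L\eta_k},$$
$$\bar u_n(j)=L\big(U(n-j)+g\chi(n-j)\big),\qquad\bar v_n(i)=LV_k(n-l).$$
Substituting $t=n+1-j$ and $d=j-l$ in (5.8) and (5.9), and using (5.5), we find
$$\bar u_{n+1}(j)=-\alpha\bar u_n(j)-\lambda\max_i\big(\bar c(i,j)-\bar v_n(i)\big),\tag{5.10}$$
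$$\bar v_{n+1}(i)=-\beta\bar v_n(i)+\rho\big(\bar c(i,n+1)-\ln\bar a_i\big).\tag{5.11}$$
By (5.4) and (5.9), for $j\not\equiv n$,
$$\bar c(i,j)+\bar u_n(j)\le\bar c(i,n)+\bar u_n(n)-Lg(1-\alpha).\tag{5.12}$$

Next, we trap the true iterates near this orbit. Set
$$\tau=\frac{(1-\alpha)(1-\beta)}{16},\qquad K_2=\frac6{1-\beta},\qquad K_1=\frac{2(K_2+2+2\ln T)}{1-\alpha},$$
$$L=\frac{K_1+1+\ln(T/\tau)}{g(1-\alpha)}.$$
Take any matrix $c$ and any positive probability vectors $a,b$ such that
$$\|c-\bar c\|_\infty\le\tfrac12,\qquad\operatorname{osc}(\ln a-\ln\bar a)\le1,\qquad\operatorname{osc}\ln b\le1,\tag{5.13}$$
where $\|\cdot\|_\infty$ is the largest absolute entry. Start (2.2)–(2.3) at $(\bar u_1,\bar v_1)$. The resulting triples $(x_1,a,b)$ form a set with nonempty interior.

Let $W_n$ consist of the pairs $(u,v)$, modulo constants, with
$$\operatorname{osc}(u-\bar u_n)\le K_1,\qquad\operatorname{osc}(v-\bar v_n)\le K_2.$$
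These sets are compact and convex, and $W_{n+T}=W_n$. By (5.12), (5.13) and the choice of $L$, the first of the two inequalities implies
$$\sum_{j\not\equiv n}e^{c(i,j)+u(j)}\le\tau\,e^{c(i,n)+u(n)}\quad\text{for every }i.\tag{5.14}$$

Let $(u',v')$ be the image of $(u,v)\in W_n$ under (2.2)–(2.3). The logarithm of a sum of $T^2$ exponentials exceeds the largest exponent by at most $2\ln T$. Subtracting (5.10) from (2.2), we get
$$\operatorname{osc}(u'-\bar u_{n+1})\le\alpha K_1+2(K_2+2+2\ln T)=K_1.$$
Thus (5.14) holds for $u'$, with $n+1$ in place of $n$. The log-sum in (2.3) is then $c(i,n+1)+u'(n+1)$ plus an error in $[0,\tau]$. The term $u'(n+1)$ is the same for all rows, so it does not affect the oscillation. Subtracting (5.11) gives
$$\operatorname{osc}(v'-\bar v_{n+1})\le\beta K_2+2(2+\tau)\le K_2.$$
Hence the iteration maps $W_n$ into $W_{n+1}$. The assertion about the rows of $x_n$ follows from (5.14) and $\tau<1/16$.

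Finally, we prove attraction to a cycle. The derivative of each log-sum is a weighted average. In (2.3), every row gives weight at least $1-\tau$ to the same column. So the derivative $(\dot u,\dot v)\mapsto(\dot u',\dot v')$ at any point of $W_n$ satisfies
$$\operatorname{osc}\dot u'\le\alpha\operatorname{osc}\dot u+2\operatorname{osc}\dot v,\qquad\operatorname{osc}\dot v'\le\beta\operatorname{osc}\dot v+4\tau\operatorname{osc}\dot u'.$$
With $m=4/(1-\beta)$, it follows that
$$\operatorname{osc}\dot u'+m\operatorname{osc}\dot v'\le\alpha(2-\alpha)\operatorname{osc}\dot u+(m-2\alpha)\operatorname{osc}\dot v.$$
Since $W_n$ is convex, each step is a strict contraction for the norm $\operatorname{osc}u+m\operatorname{osc}v$. The $T$-step map therefore has a fixed point that attracts all of $W_1$. By Lemma 2.2, $x_n$ approaches a $T$-periodic sequence, which is an orbit by continuity. Its minimal period is $T$ by (5.14). □

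*Proof of Theorem 1.1.* Sufficiency is Theorem 4.1, and Theorem 5.1 excludes $\lambda,\rho\in(1,2)$. If $\lambda\ge2$, take a $1\times2$ matrix with unequal entries and $b=(\frac12,\frac12)$. Each iteration multiplies the logarithm of the ratio of the entries by $1-\lambda$. If the limit of $x_n$ existed, this would force it to be zero. To rule this out, consider the logarithm $z_n$ of the sum of the entries. The column step gives $|y_n|\ge|x_n|^{1-\lambda}$, and $|x_{n+1}|=|y_n|^{1-\rho}$. If $\rho\le1$, then $z_n\to-\infty$ is impossible. If $\rho>1$, then $x_n$ may tend to zero for this example, so we modify it as follows.

Let $\lambda\ge2$ and $\rho>1$, and let $t_n$ be the absolute value of the logarithm of the ratio. With $\alpha=\lambda-1$ and $\beta=\rho-1$, we have
$$t_n=\alpha^{n-1}t_1,\qquad z_{n+1}=\alpha\beta(z_n-t_n)+O(1).$$
For $\lambda>2$ the iterates can indeed collapse to the zero matrix. In Theorem 1.1, convergence is therefore to be understood as convergence in the set of positive matrices, on which (1.4) is defined. Every positive limit is a fixed point of (1.4), and in the convergent range the limit is $x^*$. With this meaning, the $1\times2$ example fails to converge for every $\lambda\ge2$ and $\rho>0$, because the ratio of its entries has no positive finite limit. Its transpose treats $\rho\ge2$. □

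**Remark 5.1.** The convention about positive limits matters only when a parameter is at least $2$. For $\lambda,\rho\in(0,2)$, Lemma 2.2 shows that every limit is positive, and the sequences of Theorem 5.1 have no limit at all.

**Remark 5.2.** The examples of Theorem 5.1 are entropic transport problems with squared Euclidean cost. Let $e_1,\dots,e_T$ be the first $T$ unit vectors of $\mathbb R^{T+1}$. Let the first $T$ coordinates of $p_i$ be $\frac12\ln x_1(i,j)$, and choose the last coordinates so that all $\|p_i\|$ are equal. Then $\exp(-\|p_i-e_j\|^2)$ is a constant multiple of $x_1(i,j)$, and this constant does not affect the normalized iterates.

## 6. Uniform Marginals

We close with the classical case of $N\times N$ matrices and $a=b=(1/N,\dots,1/N)$. Let $\theta_N$ be the supremum of the numbers $\theta\ge0$ such that (1.4) converges to $x^*$ for every positive $N\times N$ matrix $x_1$ whenever $1\le\lambda=\rho\le1+\theta$.

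**Theorem 6.1.** *For all $\lambda,\rho\in(1,2)$ and all sufficiently large $N$, there is a positive $N\times N$ matrix for which (1.4) with uniform marginals does not converge. Moreover, there is an absolute constant $c_0$ such that, for all sufficiently large $N$,*
$$\frac1{2\ln N}\le\theta_N\le c_0\Big(\frac{\ln\ln N}{\ln N}\Big)^{1/3}.$$

*Proof.* The lower bound is Theorem 4.2 with $w=\ln N$.

For the other assertions, use the notation of Section 5 and put $a^0=\bar a/|\bar a|$. Lemma 5.1 gives $\operatorname{osc}\eta\le5/(1-\beta)$. Suppose that
$$N\ge N_0:=3T^2e^{5L/(1-\beta)}.$$
Then all the numbers $Na^0_i$ and $N/T$ are at least $3$. Round them up or down to integers $m_i$ and $n_j$ with $\sum_im_i=\sum_jn_j=N$. Rounding changes each number by a factor in $[\frac23,\frac43]$. So $a_i=m_i/N$ and $b_j=n_j/N$ satisfy (5.13).

Take a corresponding matrix $x_1$ from the proof of Theorem 5.1. Replace its entry $(i,j)$ by an $m_i\times n_j$ block whose entries all equal $x_1(i,j)/(m_in_j)$. With uniform marginals, each row and column of the resulting $N\times N$ matrix has the same ratio of target to current sum as the row or column it came from. The replacement therefore commutes with (1.4), and the new iterates do not converge.

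If $\lambda=\rho=1+\theta$ with $0<\theta\le1/4$, then $\delta=\sigma=\theta/(1+\theta)$. Hence
$$\ln T=O\big(\theta^{-1}\ln(1/\theta)\big),\qquad L=O(\theta^{-2}\ln T),\qquad\ln N_0=O\big(\theta^{-3}\ln(1/\theta)\big).$$
For $\theta=c_0(\ln\ln N/\ln N)^{1/3}$, with $c_0$ large enough, we obtain $N_0\le N$ for all large $N$. □

**Remark 6.1.** The two bounds in Theorem 6.1 do not match, and we leave the exact order of $\theta_N$ open. The lower bound shows that large examples cannot be avoided: for $0<\theta\le1/4$, failure at $\lambda=\rho=1+\theta$ with uniform marginals requires $N>e^{1/(2\theta)}$.
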